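# Nonlinear Prices, Heterogeneous Demands, Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare nonlinear and linear prices in Stahl's sequential search market when buyers have different, privately known demands, distributed independently of their search costs. If search is cheap enough for all buyers to be served, marginal cost pricing with dispersed fixed fees is an equilibrium. For any distribution of demands, it yields higher profit and total surplus than every symmetric reservation price equilibrium in linear prices. It yields lower consumer surplus, net of search costs, in two cases. One is that larger buyers have less elastic demand and each buyer's elasticity rises with price. The other is that efficient quantities differ across buyers and the search cost is sufficiently small. For identical buyers with piecewise smooth demand and single-peaked revenue, we find the exact condition under which nonlinear prices never benefit consumers.

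## 1 Introduction

This paper studies who gains from nonlinear prices in a search market whose buyers want different amounts of the good. Households buy the same electricity or mobile data in very different quantities, and a supplier posts its tariff without knowing who will take it. Such differences are a main reason for using nonlinear prices.

Atayev (2021, Proposition 3) compares the two pricing regimes in the model of Stahl (1989). All his buyers have the same demand curve, with an elasticity that increases in price. He finds that nonlinear prices raise total surplus and profit and reduce consumer surplus. The comparison uses explicit formulas for both equilibria, in neither of which anybody pays for a second search.

These features are lost when demands differ. Under linear prices a large buyer gains more from a price cut, so she may reject offers that a small buyer accepts. The mix of a firm's customers then depends on its price. Buyers also spend resources on search, which counts against linear prices.

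We show that the comparison survives. Suppose that the search cost is low enough for every buyer to be served under nonlinear prices, or that demands are identical. Then there is an equilibrium in two-part tariffs, and we compare it with every symmetric reservation price equilibrium in linear prices.

* Total surplus and profit are higher with two-part tariffs. No assumption on elasticities or on the distribution of demands is needed. The ratio of linear to nonlinear profit is below the share of buyers who never have a strict incentive to pay for search.
* Consumer surplus is weakly lower with two-part tariffs if larger buyers have less elastic demand and each buyer's ratio of deadweight loss to revenue is nondecreasing in price. The distribution of buyers is again arbitrary.
* Without either condition, consumer surplus is strictly lower if efficient quantities differ across buyers and the search cost is sufficiently small.

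With one type of buyer we recover Atayev's result under a weaker condition on demand, which we show cannot be weakened further for piecewise smooth demands with single-peaked revenue. We also prove that an equilibrium in linear prices exists. For finitely many types with distinct efficient quantities and a small search cost, we prove that the symmetric nonlinear outcome is unique.

The intuition has two parts. First, the most expensive firm sells only to buyers who do not search, so their search incentives limit the profit of every firm. Second, buyers who search are a prize for cheaper firms. Competition for them widens the range of prices, and the most expensive firm must lower its price to keep its own customers. Under our conditions the resulting gain to consumers pays for all the search that takes place.

The paper relates to two literatures. The first concerns competitive nonlinear pricing. Armstrong and Vickers (2001) and Rochet and Stole (2002) show that cost-plus-fee tariffs are an equilibrium in covered markets with differentiated firms. Our Proposition 1 adapts their argument to search. Armstrong and Vickers (2001, 2010) compare such tariffs with linear prices. They identify elastic and heterogeneous demand as reasons why nonlinear prices favor firms, and our results are counterparts of theirs for dispersed prices and costly search. Garrett, Gomes and Maestri (2019) study dispersed menus when buyers differ in the offers they observe. Shelegia and Wilson (2021) treat two-part tariffs in a model of advertised sales.

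The second literature concerns search and price dispersion. Stahl (1996) allows for heterogeneous search costs, and our expression for a firm's demand follows his approach. Fabra and Reguant (2020) study search with price discrimination by observable buyer size. Armstrong and Vickers (2019), Albrecht and Whitmeyer (2026) and Tekdir (2026) analyze welfare or pass-through by indexing offers by profit per customer, which relies on a common demand curve. Like Albrecht and Whitmeyer we work with quantiles of the price distribution, although we bound them rather than solve for them.

Section 2 presents the model and Section 3 the equilibria. Section 4 contains the main result. Section 5 examines its assumptions, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Model

There are $n\ge2$ firms with a common constant marginal cost, and a unit mass of buyers. A buyer privately knows her type $\theta$, drawn from a distribution $G$ on a compact metric space $\Theta$. We write $\mathbb E$ for averages over buyers. Prices and payments are net of production cost.

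Consuming $x\in[0,\bar x]$ gives type $\theta$ utility $b_\theta(x)$, also net of production cost. The function $b$ is jointly continuous. It is strictly concave and continuously differentiable in $x$, with $b_\theta(0)=0$ and $b_\theta'(\bar x)\le0<b_\theta'(0)\le\bar p$. Demand
$$q_\theta(p)=\arg\max_x\{b_\theta(x)-px\}$$
is therefore jointly continuous, strictly decreasing in $p$ while positive, and zero at $\bar p$. The first-best surplus is $w_\theta=b_\theta(q_\theta(0))>0$.

A *tariff* is a compact set of quantity–payment pairs $(x,m)$ with $m\ge0$ that contains $(0,0)$. A buyer chooses a pair that maximizes $b_\theta(x)-m$, breaking ties in the seller's favor. Her *loss* is $w_\theta$ minus this maximum. Her payment never exceeds her loss, and the two are equal exactly when she consumes $q_\theta(0)$. Under a linear price $p\in[0,\bar p]$, loss and payment are
$$\ell_\theta(p)=\int_0^pq_\theta(z)\,dz,\qquad \pi_\theta(p)=pq_\theta(p).$$
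The deadweight loss $\ell_\theta-\pi_\theta$ is nondecreasing in $p$, and strictly increasing while demand is positive.

Firms choose their offers simultaneously. Independently of her type, a buyer is a *shopper* with probability $\lambda\in(0,1)$ and sees all offers. Otherwise she is a *nonshopper* and visits firms in random order, with free recall. Her first visit is free and each further visit costs $s>0$. Ties between firms are broken at random.

By *equilibrium* we mean a symmetric reservation price equilibrium. Firms draw their offers independently from a common distribution and maximize profit, and beliefs about unvisited firms are passive. A nonshopper continues if the expected gain from one more visit exceeds $s$, and stops if it is below $s$. This rule is optimal for independent, identically distributed offers with recall (Weitzman, 1979). An indifferent nonshopper stops, except that she may continue if she would buy nothing under the offer in hand.

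We multiply each firm's profit and selling probabilities by $n$. Equilibrium profit is thus industry profit.

Two further conditions are used only where stated. Demand $q_\theta$ is *regular* if $\ell_\theta/\pi_\theta$ is nondecreasing wherever $\pi_\theta>0$. It is *strictly regular* if this ratio is strictly increasing there. Since
$$\frac{\ell_\theta(p)}{\pi_\theta(p)}=\int_0^1\frac{q_\theta(yp)}{q_\theta(p)}\,dy,$$
a strictly increasing elasticity implies strict regularity.

Types are *ordered* if $\Theta\subset\mathbb R$ and, for all $\theta<\eta$ and $p<p'$,
$$q_\theta(p)\le q_\eta(p),\qquad q_\theta(p')\,q_\eta(p)\le q_\theta(p)\,q_\eta(p').\tag{1}$$
Thus higher types buy weakly more and have weakly less elastic demand. Both conditions hold for the families $(\theta-p)^+$, $\theta q(p)$ and $q(p/\theta)$, where $\theta>0$ and $q$ has increasing elasticity.

## 3 Equilibrium

For $u\in[0,1]$ define
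$$N(u)=n(1-u)^{n-1},\qquad d(u)=\lambda N(u)+1-\lambda,\qquad \phi(u)=\frac{1-\lambda}{d(u)}.$$
If nonshoppers stop at once, $d(u)$ is the selling probability of a firm whose offer is beaten by each rival with probability $u$. The function $\phi$ increases strictly to $\phi(1)=1$. Let
$$\kappa=1-\int_0^1\phi(u)\,du\in(0,1),\qquad t_R=\frac s\kappa .$$
Integrals in $u$ without limits are over $[0,1]$.

### 3.1 Nonlinear Prices

Our main condition is that
$$\bar t:=\min\{t_R,w_\theta\}\quad\text{is the same for all }\theta.\tag{C}$$
It holds whenever the market is covered, meaning $s\le\kappa\min_\theta w_\theta$. With identical demands it holds for every $s$.

**Proposition 1.** *Under (C), the game with unrestricted tariffs has an equilibrium in which each firm sells at marginal cost and charges the fixed fee $\bar t\phi(u)$, with $u$ uniform on $[0,1]$. Total surplus is $\mathbb Ew_\theta$. Industry profit and buyers' total loss both equal $(1-\lambda)\bar t$.*

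*Proof.* Let $H$ be the distribution of fees. Each buyer's loss equals the fee. At the highest fee the gain from search is $\kappa\bar t\le s$, so nonshoppers stop at once.

Consider any tariff, and let $t$ be the loss it gives to type $\theta$. If $t\le\bar t$, the profit from this type is at most $t\,d(H(t))\le(1-\lambda)\bar t$. The proposed tariffs attain this bound. If $t>\bar t$, then $w_\theta>\bar t$, so $\bar t=t_R$. Nonshoppers of this type then strictly prefer to continue, every rival offers them more, and the firm earns nothing from the type. ∎

A firm could also design a menu that is generous to some types and harsh to others. The next result gives conditions under which this creates no further outcomes. For finite $\Theta$, let $G_\theta>0$ be the type shares and $\underline G$ the smallest of them. Let $\delta$ be the smallest of the numbers $w_\theta$ and $w_\theta-b_\theta(q_\eta(0))$, $\eta\ne\theta$. It is positive when efficient quantities are distinct.

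**Proposition 2.** *Suppose that $\Theta$ is finite and*
$$\Big(2n+1+\frac{8}{\lambda\underline G}\Big)s<\delta .$$
*Then (C) holds. In every equilibrium with unrestricted tariffs, each type consumes efficiently, never pays for search, and has the same distribution of payments as in Proposition 1.*

The proof is in the appendix. A firm can always add a cost-plus-fee option to its menu, and this confines all losses to a short interval. Within that interval no type wants another type's quantity, so firms compete for each type separately.

### 3.2 Linear Prices

Let $F$ be the distribution of prices. A nonshopper whose best price is $p$ gains
$$\gamma_\theta(p)=\int_0^pq_\theta(z)F(z)\,dz$$
from another visit. She stops at the first price that does not exceed her reservation price $r$, where
$$\gamma_\theta(r)=s,\qquad\text{or}\qquad r=\bar p\ \text{ and }\ \gamma_\theta(\bar p)\le s.\tag{2}$$
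If (2) has several solutions, buyers of one type may use different ones. Every solution satisfies $r\ge r_0:=\min\{s/\bar x,\bar p\}$.

**Proposition 3.** *An equilibrium in linear prices exists for every $G$, $n$, $\lambda$ and $s$.*

The appendix proves this by a fixed point argument. We now fix any such equilibrium and denote its industry profit by $\Pi$.

**Lemma 1.** *Profit $\Pi$ is positive and $F$ has no atom.*

*Proof.* A small positive price is accepted by all nonshoppers and yields positive revenue, so $\Pi>0$. An atom must therefore be at a price with $\mathbb E\pi_\theta(p)>0$. Slightly undercutting it wins a discretely larger share of shoppers and loses no nonshoppers. Since revenue per buyer is continuous, this deviation is profitable. ∎

Let $K(a)=\sum_{k=0}^{n-1}(1-a)^k$, so that $\max\{1,N(a)\}\le K(a)\le\min\{n,1/a\}$. A nonshopper with reservation price $r$ makes $K(F(r))$ visits on average. She buys at a price above $r$ only if it is the lowest in the market. A firm that charges $p$ therefore earns $\Psi(p)=\mathbb E[\pi_\theta(p)D_r(p)]$, where
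$$D_r(p)=\begin{cases}\lambda N(F(p))+(1-\lambda)K(F(r))&\text{if }p\le r,\\ N(F(p))&\text{if }p>r.\end{cases}\tag{3}$$

Let $p(u)=\min\{p:F(p)\ge u\}$, and let $\hat p=p(1)$ be the highest price. Call a type *passive* if
$$\gamma_\theta(\hat p)=\ell_\theta(\hat p)-\int\ell_\theta(p(u))\,du\le s,\tag{4}$$
and *active* otherwise. Denote these sets of types by $\mathcal P$ and $\mathcal A$, and put
$$\alpha=G(\mathcal P),\qquad R(p)=\mathbb E[1_{\mathcal P}\,\pi_\theta(p)],\qquad \sigma(u)=\frac1\Pi\,\mathbb E\big[1_{\mathcal A}\,\pi_\theta(p(u))D_r(p(u))\big].$$
So $\sigma(u)$ is the share of profit that the firm at quantile $u$ earns from active types.

**Lemma 2.** *We have $\Pi=(1-\lambda)R(\hat p)$. For every $u\in(0,1]$,*
$$d(u)R(p(u))\le(1-\sigma(u))\Pi,\quad\text{or equivalently}\quad \frac{R(p(u))}{R(\hat p)}\le\phi(u)(1-\sigma(u)).\tag{5}$$

*Proof.* A passive buyer accepts every $p\le\hat p$ with $q_\theta(p)>0$. Indeed, $r<p$ would give $\gamma_\theta(r)=s$ and $F(r)>0$, and hence $\gamma_\theta(p)>s$. As $K\ge1$, it follows that
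$$\Pi\ge\Psi(p(u))\ge d(u)R(p(u))+\sigma(u)\Pi .$$

Active buyers have $r<\hat p$ and thus $D_r(\hat p)=0$. Hence $\Psi(\hat p)=(1-\lambda)R(\hat p)$. By (3), $\Psi$ is left-continuous. It equals $\Pi$ at $F$-almost every price, and every left neighborhood of $\hat p$ has positive probability. So $\Psi(\hat p)=\Pi$. ∎

We next account for buyers' total loss $\Lambda$, including search costs. Consumer surplus is $\mathbb Ew_\theta-\Lambda$. Stopping at once is optimal for a passive nonshopper, so we may compute her loss as if she did so. Thus
$$\Lambda=\int\big(B_{\mathcal P}(u)+B_{\mathcal A}(u)\big)\,du+S,\tag{6}$$
where
$$B_{\mathcal P}(u)=d(u)\,\mathbb E[1_{\mathcal P}\,\ell_\theta(p(u))],\qquad B_{\mathcal A}(u)=\mathbb E[1_{\mathcal A}\,\ell_\theta(p(u))D_r(p(u))],$$
and $S=(1-\lambda)s\,\mathbb E[1_{\mathcal A}(K(F(r))-1)]$ is the search expenditure of active types.

**Lemma 3.** *Search expenditure satisfies*
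$$S\le(1-\lambda)(1-\alpha)(t_R-s)+\frac1\kappa\int\phi(u)B_{\mathcal A}(u)\,du .$$

*Proof.* Take an active buyer and let $a=F(r)\in(0,1)$. Then $s=\gamma_\theta(r)\le a\,\ell_\theta(r)$. Also $\kappa-a\le\int_a^1(1-\phi)\,du$, and $p(u)>r$ for $u>a$. Using $K(a)\le1/a$, we obtain
$$s(K(a)-1)\le t_R-s+\frac1\kappa\cdot\frac sa\,(\kappa-a)\le t_R-s+\frac1\kappa\int_a^1(1-\phi(u))\,\ell_\theta(p(u))\,du .$$
For $u>a$, equation (3) gives
$$(1-\lambda)(1-\phi(u))=\lambda N(u)\phi(u)\le\phi(u)D_r(p(u)).$$
Multiply the first display by $1-\lambda$, apply the second, and integrate over active buyers. ∎

## 4 Welfare Analysis

We can now state the main result.

**Proposition 4.** *Assume (C). Compare the two-part tariff equilibrium of Proposition 1 with any equilibrium in linear prices.*

*(a) Total surplus and profit are strictly higher with two-part tariffs. Moreover, $\Pi<\alpha(1-\lambda)\bar t$, where $\alpha$ is the share of passive types.*

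*(b) If types are ordered and demands are regular, consumer surplus is weakly lower with two-part tariffs. It is strictly lower if demands are strictly regular.*

*(c) If $q_\theta(0)$ is not $G$-almost surely constant, there is $s_0>0$ such that consumer surplus is strictly lower with two-part tariffs for all $s<s_0$. The threshold depends only on $n$, $\lambda$, $G$ and the demands. Neither order nor regularity is needed.*

Under the conditions of Proposition 2, these comparisons hold for every pair of equilibria of the two games. With one type, (C) and (1) are automatic, so parts (a) and (b) contain Proposition 3 of Atayev (2021).

*Proof of (a).* Two-part tariffs attain the first best. Linear prices are positive almost surely and so cause a deadweight loss. This ranks total surplus.

Since $\ell_\theta-\pi_\theta$ is nondecreasing, (4) implies for each passive type that
$$s\ge\pi_\theta(\hat p)-\int\pi_\theta(p(u))\,du .$$
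The inequality is strict if $q_\theta(\hat p)>0$. Such passive types have positive mass because $R(\hat p)>0$. Integrating over $\mathcal P$ and using (5) gives
$$\alpha s>R(\hat p)-\int R(p(u))\,du\ge\kappa R(\hat p).$$
Hence $\Pi<\alpha(1-\lambda)t_R$, which is the claim if $\bar t=t_R$. Otherwise $w_\theta=\bar t$ for all types, and $\pi_\theta(\hat p)<w_\theta$ gives $R(\hat p)<\alpha\bar t$. ∎

Parts (b) and (c) are proved in the appendix. The argument for (b) follows the largest passive type. Let $L$ be her loss at the highest price. Competition for active buyers improves the other offers she could find, and she remains passive only if
$$L\Big(1+\frac1\kappa\int\phi\sigma\,du\Big)\le t_R .$$
The same factor appears when Lemma 3 is used to bound search expenditure. The two effects cancel, which is why no assumption on $G$ is required.

In (c), prices tend to marginal cost as $s$ falls, so deadweight losses are negligible relative to $s$. But one price distribution cannot make buyers of different sizes all indifferent about searching at the highest price. This leaves consumers a gain of order $s$, which fixed fees remove.

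## 5 Extensions

We first show that neither condition in Proposition 4(b) can be dropped. We then allow search costs to be correlated with demand.

### 5.1 Irregular or Unordered Demands

**Proposition 5.** *(a) Let there be one type, with piecewise continuously differentiable demand. Suppose revenue increases strictly up to a price $p^m$ and is nonincreasing afterwards. Fix $n\ge2$. Consumer surplus is weakly lower in the equilibrium of Proposition 1 than in every linear price equilibrium, for all $\lambda$ and $s$, if and only if demand is regular.*

*(b) There is a covered market with two unordered types, each with linear demand, in which consumer surplus is strictly higher with two-part tariffs than in a linear price equilibrium.*

The proof is in the appendix. In both reversals some units of the good are worth only slightly more than they cost. Linear prices shut these units out of the market, while two-part tariffs supply them.

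For an example of an irregular demand, take $q(p)=(1-p)^++\frac12(1-10p)^+$. Its revenue is single-peaked. On $(0.1,1)$ the derivative of $\ell/\pi$ has the sign of $20p^2+2p-1$, which is negative on $(0.1,0.15]$.

### 5.2 Search Costs That Vary with Demand

Let $\Theta$ be finite, and give each type its own search cost $s_\theta>0$ and share of shoppers $\lambda_\theta\in(0,1)$. Write $d_\lambda$, $\phi_\lambda$ and $\kappa(\lambda)$ to show the dependence on $\lambda$. Put $t_\theta=s_\theta/\kappa(\lambda_\theta)$.

**Proposition 6.** *Suppose that $t_\theta<\delta$ for all $\theta$. Then it is an equilibrium for each firm to draw $u$ uniformly and offer the pairs $(q_\theta(0),\,t_\theta\phi_{\lambda_\theta}(u))$, $\theta\in\Theta$, together with $(0,0)$. Total surplus and profit are strictly higher than in any equilibrium in linear prices.*

Menus now let firms treat groups with different shares of shoppers separately. The proof in the appendix shows that profit is convex in this share, so that separation favors firms.

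## 6 Conclusion

In a covered search market, two-part tariffs raise profit and total surplus however demands are distributed. They harm consumers when types are ordered and strictly regular, even though they save all search expenditure. For identical buyers with piecewise smooth demand and single-peaked revenue, regularity is exactly what the weak consumer ranking requires.

Two questions remain open. We do not treat heterogeneous markets in which (C) fails, where firms may exclude small buyers. And outside the conditions of Proposition 2, we have not ruled out other equilibria in nonlinear prices.

## Appendix A. Proofs

### A.1 Proof of Proposition 2

Fix an equilibrium. Let $H_\theta$ be the distribution of the loss that a firm offers to type $\theta$, and write $z_\theta=1-H_\theta$. Define the reservation loss $\rho_\theta>0$ by $\int_0^{\rho_\theta}H_\theta=s$. Let $\bar\ell$ be the largest point in the supports of the $H_\theta$, and let $C=2n+1+8/(\lambda\underline G)$.

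*Step 1: a deviation.* Take $t\in(0,\bar\ell)$ that is not an atom of any $H_\theta$ and differs from every $\rho_\theta$. Let $\Gamma_\theta(t)$ be the probability that type $\theta$ ends up with an offer whose loss exceeds $t$. Let $D_\theta(t)$ be the selling probability of a firm that offers her the loss $t$.

If $t>\rho_\theta$, then $\Gamma_\theta=z_\theta^n$ and $D_\theta=nz_\theta^{n-1}$. If $t<\rho_\theta$, let $k_\theta/n$ be the probability that a nonshopper of this type visits a given firm. It does not depend on that firm's offer, so
$$D_\theta=\lambda nz_\theta^{n-1}+(1-\lambda)k_\theta,\qquad \Gamma_\theta\le\lambda z_\theta^n+(1-\lambda)k_\theta z_\theta .$$
In both cases $z_\theta D_\theta-\Gamma_\theta\ge\lambda(n-1)z_\theta^n$.

Suppose a firm draws its equilibrium tariff and adds the option of buying any quantity for the payment $t$. Types whose loss was below $t$ are unaffected. The others now have loss $t$ and pay $t$. Expected profit from them was at most $\bar\ell\sum_\theta G_\theta\Gamma_\theta$, and it becomes $t\sum_\theta G_\theta z_\theta D_\theta$. Since the deviation is unprofitable,
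$$\lambda(n-1)\,t\sum_\theta G_\theta z_\theta(t)^n\le(\bar\ell-t)\sum_\theta G_\theta\Gamma_\theta(t).\tag{7}$$

*Step 2: all losses are small.* Suppose that $\rho_\theta<\bar\ell$ for all $\theta$. For $t$ just below $\bar\ell$, the two sums in (7) are then equal and positive. This gives $\lambda(n-1)t\le\bar\ell-t$, which fails as $t\uparrow\bar\ell$. Hence some type has $\int_0^{\bar\ell}H_\theta\le s$.

If $\bar\ell>2ns$, this type has $H_\theta(t)\le1/(2n)$, and so $z_\theta(t)^n\ge1/2$, for all $t<\bar\ell-2ns$. Letting $t\uparrow\bar\ell-2ns$ in (7) gives
$$\tfrac12\lambda(n-1)\underline G\,(\bar\ell-2ns)\le2ns .$$
In every case, therefore, $\bar\ell\le(C-1)s$. It follows that $\rho_\theta\le\bar\ell+s\le Cs<\delta$ for all types.

*Step 3: the game separates.* For any numbers $m_\theta\in[0,Cs]$, the menu of pairs $(q_\theta(0),m_\theta)$ and $(0,0)$ induces each type to choose her own pair. Any other choice gives her a loss of at least $\delta$. Equilibrium profit is thus at least $\sum_\theta G_\theta V_\theta$, where
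$$V_\theta=\sup_{0\le t\le Cs}tD_\theta(t)\ge(1-\lambda)\rho_\theta>0 .$$
Payments never exceed losses, and losses are at most $Cs$. So almost every equilibrium tariff earns exactly $V_\theta$ from each type and gives her the efficient quantity.

An atom of $H_\theta$ could be undercut to earn more than $V_\theta$, so $H_\theta$ is continuous. Its support cannot extend above $\rho_\theta$, because $D_\theta$ would then tend to zero at the top. Hence nonshoppers stop at once and $D_\theta(t)=d(H_\theta(t))$ on the support.

The $u$-quantile of $H_\theta$ is therefore $V_\theta/d(u)$. The top of the support is $V_\theta/(1-\lambda)\ge\rho_\theta$, so it equals $\rho_\theta$, and the quantile is $\rho_\theta\phi(u)$. Finally, $s=\int_0^{\rho_\theta}H_\theta=\kappa\rho_\theta$. Thus $t_R=\rho_\theta<w_\theta$ for every type. ∎

### A.2 Proof of Proposition 3

We use the theorem of Glicksberg (1952): a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values.

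*The domain.* Put
$$\Pi_0=(1-\lambda)\max_{p\le r_0}\mathbb E\pi_\theta(p)>0,\qquad p_0=\frac{\Pi_0}{n\bar x}.$$
Let $\mathcal Y$ be the set of nonincreasing functions $y$ on $[0,\bar p]$ with $y(0)=n$, $y(\bar p)=0$ and Lipschitz constant at most $n/(\lambda p_0)$. Give it the uniform norm. Each $y$ defines a continuous distribution $F=N^{-1}\circ y$, which depends continuously on $y$.

Let $\mathcal M$ be the set of distributions $\nu$ of $(\theta,r)$ on $\Theta\times[r_0,\bar p]$ with marginal $G$, in the weak topology. Both sets are nonempty, convex and compact.

*Firms.* Given $(y,\nu)$, write $K_r=K(F(r))$. For $v\in[0,n]$ define
$$Q(z,v)=\int q_\theta(z)\Big[\lambda v+(1-\lambda)\big(\min\{v,K_r\}+(K_r-v)^+1_{\{z\le r\}}\big)\Big]d\nu,$$
$$W(p,v)=\sup_{0\le z\le p}zQ(z,v).$$

The integrand is bounded and jointly upper semicontinuous. So the supremum is attained, and $W$ is upper semicontinuous in $(p,v,y,\nu)$. Replacing $1_{\{z\le r\}}$ by $1_{\{z<r\}}$ makes the integrand lower semicontinuous. It leaves the supremum unchanged, because any $z>0$ can be approached from below. Hence $W$ is continuous.

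The function $Q$ is nonincreasing in $z$ and at most $n\,\mathbb Eq_\theta(z)$. For $v'\le v$ we have $Q(z,v)-Q(z,v')\ge\lambda(v-v')\mathbb Eq_\theta(z)$. Therefore, for $0<p\le p'$ and $v'\le v$,
$$W(p',v')\le\frac{p'}p\Big(1-\frac\lambda n(v-v')\Big)W(p,v).\tag{8}$$
As $W(p,v)>0$ for $p>0$, it is strictly increasing in $v$.

Set $\Pi=W(\bar p,0)\ge\Pi_0$ and
$$\tilde y(p)=\max\{v\in[0,n]:W(p,v)\le\Pi\}.$$
This function is nonincreasing, equals $n$ on $[0,p_0]$, and vanishes at $\bar p$. For $p_0\le p<p'$, inequality (8) gives
$$\tilde y(p')\ge\tilde y(p)-\frac n\lambda\Big(1-\frac p{p'}\Big).$$
So $\tilde y\in\mathcal Y$. Continuity and strict monotonicity of $W$ make each value $\tilde y(p)$ continuous in $(y,\nu)$. The common Lipschitz bound then gives continuity in the uniform norm.

*Buyers.* Let $\mathcal M(y)$ consist of the measures in $\mathcal M$ under which (2) holds almost surely. These are the measures that give integral zero to the nonnegative function
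$$(\gamma_\theta(r)-s)^++(\bar p-r)\,|s-\gamma_\theta(r)| .$$
This function is continuous in $(\theta,r,y)$, so $\mathcal M(\cdot)$ has convex values and a closed graph. Its values are nonempty, because the largest $r$ with $\gamma_\theta(r)\le s$ solves (2) and is upper semicontinuous, hence measurable, in $\theta$.

*The fixed point.* The correspondence $(y,\nu)\mapsto\{\tilde y\}\times\mathcal M(y)$ has a fixed point. For $p>r$ we have $y(p)\le N(F(r))\le K_r$. Comparison with (3) shows that, for every $p$,
$$\Psi(p)=pQ(p,y(p))\le W(p,y(p))\le\Pi .$$

At $F$-almost every $p$ we have $p>0$ and $F(z)<F(p)$ for all $z<p$. At such a price $y(p)<n$, so $W(p,y(p))=\Pi$. Thus $zQ(z,y(p))=\Pi$ for some $z\le p$. If $z<p$, then $y(z)>y(p)$ and $\Psi(z)>\Pi$, which is impossible. Hence $\Psi(p)=\Pi$, and $(F,\nu)$ is an equilibrium. ∎

### A.3 Proof of Proposition 4

*Part (b).* The gain $\gamma_\theta(\hat p)$ is continuous and nondecreasing in $\theta$, and $\mathcal P$ is nonempty. So $\mathcal P=\{\theta\le\theta^*\}$ for some $\theta^*\in\Theta$. Mark the functions of this type by a star, and put $L=\ell^*(\hat p)$. By Lemma 2 and (1),
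$$0<\Pi\le(1-\lambda)\alpha\,\pi^*(\hat p).\tag{9}$$

For passive $\theta$ and $p\le\hat p$, condition (1) gives $\pi_\theta(\hat p)\pi^*(p)\le\pi_\theta(p)\pi^*(\hat p)$. Integrate this over $\mathcal P$. Together with regularity and (5), it yields
$$\frac{\ell^*(p(u))}L\le\frac{\pi^*(p(u))}{\pi^*(\hat p)}\le\frac{R(p(u))}{R(\hat p)}\le\phi(u)(1-\sigma(u)).\tag{10}$$
Insert (10) into (4) for type $\theta^*$ and divide by $\kappa$:
$$L\Big(1+\frac1\kappa\int\phi\sigma\,du\Big)\le t_R.\tag{11}$$
Since $\ell_\theta\le\ell^*$ for passive types, (10) also gives
$$B_{\mathcal P}(u)\le(1-\lambda)\alpha L\,(1-\sigma(u)).\tag{12}$$

Now take an active $\theta$ and $0<p\le\hat p$. By (1), $q^*(p)q_\theta(z)\le q^*(z)q_\theta(p)$ for $z\le p$. Integrating over $z$ and using regularity, we get
$$\ell_\theta(p)\le\frac{\ell^*(p)}{\pi^*(p)}\,\pi_\theta(p)\le\frac L{\pi^*(\hat p)}\,\pi_\theta(p).$$
With (9), this implies
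$$B_{\mathcal A}(u)\le\frac L{\pi^*(\hat p)}\,\sigma(u)\Pi\le(1-\lambda)\alpha L\,\sigma(u).\tag{13}$$

Substitute Lemma 3, (12) and (13) into (6):
$$\frac\Lambda{1-\lambda}\le\alpha L\Big(1+\frac1\kappa\int\phi\sigma\,du\Big)+(1-\alpha)(t_R-s).\tag{14}$$
By (11), the right side is at most $t_R-(1-\alpha)s$. This proves the weak ranking when $\bar t=t_R$. Under strict regularity the first inequality in (10) is strict for $u\in(0,1)$. Then (11) is strict, and so is the ranking, because $\alpha>0$.

If $\bar t<t_R$, all types have $w_\theta=\int_0^{\bar p}q_\theta=\bar t$. Ordered continuous demands with equal integrals coincide, so $\alpha=1$ and $\sigma=0$. Now (14) gives $\Lambda\le(1-\lambda)L$, and $L<\bar t$ because $q^*(\hat p)>0$.

*Part (c).* For small $s$ the market is covered and $\bar t=t_R$. Take any sequence $s\to0$ and any corresponding equilibria in linear prices. It suffices to show that $\Lambda<(1-\lambda)t_R$ eventually along some subsequence.

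We first show that $\hat p\to0$. Fix $\varepsilon>0$ with $\min_\theta q_\theta(2\varepsilon)>0$; every small $\varepsilon$ qualifies. By part (a),
$$\lambda N(F(\varepsilon))\,\mathbb E\pi_\theta(\varepsilon)\le\Pi<t_R\to0,$$
so $F(\varepsilon)\to1$. Eventually, then, $\gamma_\theta(2\varepsilon)\ge\varepsilon q_\theta(2\varepsilon)F(\varepsilon)>s$ for all types. Since passive types exist, $\hat p<2\varepsilon$. It follows that $\hat p\to0$, and by uniform continuity
$$\beta:=\min_\theta\frac{q_\theta(\hat p)}{q_\theta(0)}\to1 .$$

For $p\le\hat p$ we have $\ell_\theta(p)\le\pi_\theta(p)/\beta$. By (5), the sum $B=B_{\mathcal P}+B_{\mathcal A}$ is therefore at most $\Pi/\beta$. The identity in (4) and Lemma 2 give
$$(1-\lambda)\,\mathbb E[1_{\mathcal P}\gamma_\theta(\hat p)]\ge\Pi-\int\phi B_{\mathcal P}\,du .$$
Combining this with (6) and Lemma 3, we obtain
$$(1-\lambda)t_R-\Lambda\ge(1-\lambda)\Big[(1-\alpha)s+\frac1\kappa\mathbb E\big[1_{\mathcal P}(s-\gamma_\theta(\hat p))\big]\Big]+\frac1\kappa\Big[\Pi-\int(\phi+\kappa)B\,du\Big].$$
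Let $J=\mathbb E\min\{1,|1-\gamma_\theta(\hat p)/s|\}$. The first bracket is at least $sJ$. Since $\int(\phi+\kappa)\,du=1$ and $\Pi<(1-\lambda)s/\kappa$, it follows that
$$(1-\lambda)t_R-\Lambda\ge(1-\lambda)s\Big[J-\frac{1/\beta-1}{\kappa^2}\Big].\tag{15}$$

Put $\xi=s^{-1}\int_0^{\hat p}F(z)\,dz$. Then $\beta\xi q_\theta(0)\le\gamma_\theta(\hat p)/s\le\xi q_\theta(0)$. Pass to a subsequence with $\xi\to\xi_0\in[0,\infty]$. If $\xi_0=\infty$, then $J\to1$. Otherwise
$$J\to\mathbb E\min\{1,|1-\xi_0q_\theta(0)|\},$$
which is positive because $q_\theta(0)$ is not almost surely constant. In both cases the right side of (15) is eventually positive. ∎

### A.4 Proof of Proposition 5

*Part (a).* Sufficiency is Proposition 4(b). Suppose demand is not regular. The ratio $\ell/\pi$ is nondecreasing beyond $p^m$, and it is continuous and piecewise continuously differentiable. So it decreases strictly on some interval $[p_1,p_2]\subset(0,p^m)$.

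Choose $\lambda$ small enough that $\phi(0)\pi(p_2)\ge\pi(p_1)$. Define $p(u)\in[p_1,p_2]$ and $s$ by
$$\pi(p(u))=\phi(u)\pi(p_2),\qquad s=\ell(p_2)-\int\ell(p(u))\,du>0 .$$
These quantiles form an equilibrium with reservation price $p_2$. Prices in the support earn $(1-\lambda)\pi(p_2)$, lower prices earn less, and higher prices earn nothing.

For $u<1$ we have $\ell(p(u))>\phi(u)\ell(p_2)$. Hence $t_R<\ell(p_2)$, so the market is covered, and
$$\Lambda=\int\ell(p(u))\,d(u)\,du>(1-\lambda)\ell(p_2)>(1-\lambda)t_R .$$

*Part (b).* Let $n=2$ and $\lambda=1/3$, so that $\phi(u)=1/(2-u)$. Three quarters of buyers have $q_1(p)=(1-p)^+$ and one quarter have $q_2(p)=80(1-200p)^+$. Then $w_1=0.5$, $w_2=0.2$ and $\max\pi_2=0.1$.

Define $p(u)\le0.1$ by $\pi_1(p(u))=0.09\,\phi(u)$, and let $s=\ell_1(0.1)-\int\ell_1(p(u))\,du$. All these prices are at least $0.045$, so type 2 buys nothing and does not search.

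As in (a), no price above $1/200$ is a profitable deviation. A price of at most $1/200$ has the same selling probability as $p(0)$. Its revenue per buyer is at most $\frac34(0.005)+\frac14(0.1)$, which is less than the revenue $\frac34(0.045)$ at $p(0)$. So we have an equilibrium, with $\Pi=\frac23\cdot\frac34\cdot0.09=0.045$.

On $[0,0.1]$ we have $\ell_1'/\pi_1'\le9/8$. Thus $t_R\le\frac98(0.09)<0.11$ and the market is covered. Finally,
$$\Lambda\ge\Pi+\tfrac14w_2=0.095>\tfrac23(0.11)>(1-\lambda)t_R .\qquad∎$$

### A.5 Proof of Proposition 6

All payments are below $\delta$, so each type chooses her own pair. The proof of Proposition 1 applies to each type separately. It shows that no tariff earns more than $(1-\lambda_\theta)t_\theta$ from type $\theta$, and that the proposed menus attain this bound. They therefore form an equilibrium. It attains the first best, which linear prices do not. Its profit is $\sum_\theta G_\theta s_\theta h(\lambda_\theta)$, where $h(\lambda)=(1-\lambda)/\kappa(\lambda)$.

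The function
$$k(y)=\int\frac{yN(u)}{1+yN(u)}\,du$$
is positive and concave for $y>0$, so $1/k$ is convex. Since $h(\lambda)=(1-\lambda)/k\big(\lambda/(1-\lambda)\big)$ is the perspective of $1/k$ along a line, $h$ is convex.

Take an equilibrium in linear prices, and call a type passive if $\gamma_\theta(\hat p)\le s_\theta$. Sums below are over passive types. Put $\omega_\theta=G_\theta\pi_\theta(\hat p)$, and let $\bar\lambda$ be the $\omega$-weighted mean of the $\lambda_\theta$. The proofs of Lemmas 1 and 2, with each type's own parameters, give
$$0<\Pi=(1-\bar\lambda)\sum\omega_\theta,\qquad \Pi\ge\sum G_\theta\pi_\theta(p(u))\,d_{\lambda_\theta}(u)\ge\frac{p(u)}{\hat p}\,d_{\bar\lambda}(u)\sum\omega_\theta .$$
The last step uses that demands decrease and that $d_\lambda$ is affine in $\lambda$. Thus $p(u)\le\hat p\,\phi_{\bar\lambda}(u)$.

Every passive type with $\omega_\theta>0$ therefore satisfies
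$$s_\theta\ge\gamma_\theta(\hat p)>q_\theta(\hat p)\int(\hat p-p(u))\,du\ge\pi_\theta(\hat p)\kappa(\bar\lambda).$$
By Jensen's inequality, profit under menus strictly exceeds
$$\kappa(\bar\lambda)\sum\omega_\theta h(\lambda_\theta)\ge\kappa(\bar\lambda)h(\bar\lambda)\sum\omega_\theta=\Pi .\qquad∎$$
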